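# A Short Proof That Partitioned Booking Limits Are Asymptotically Optimal under the Spiked Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Airline customers favor the cheapest open fare class of an itinerary, and the spiked multinomial logit (spiked-MNL) model represents this by raising the attractiveness of that class. For this model, with nonnegative spikes and Poisson arrivals in disjoint markets, Cao, Kleywegt, and Wang (2022) proved that partitioned booking limits taken from a sales-based linear program are asymptotically optimal. Their proof tracks the random sequence of assortments that the limits produce. We give a short, self-contained proof under the same assumptions. After a change of clock, it is enough to examine one product in each market, namely the one that stays open longest past its planned closing time. The only probabilistic estimates are two variance bounds. The proof also shows that the expected revenue loss is $O(\sqrt{\theta})$, with an explicit constant, when demand and capacity are scaled by $\theta$.

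*Key words:* network revenue management; booking limits; discrete choice model; asymptotic optimality

## 1. Introduction

A booking limit is among the simplest controls in airline revenue management (RM). Each product, meaning a fare class on an itinerary, receives a quota of seats and is sold until the quota is exhausted. When customers substitute among products, this control is hard to analyze. Each closure changes the demand for the products that remain open, and closures occur at random times and in random order.

Cao et al. (2022) overcame this difficulty for the spiked-MNL model. Their main result, Theorem 3, states that partitioned booking limits obtained from a sales-based linear program (SBLP) asymptotically earn the value of the choice-based deterministic linear program (CDLP). The proof has three stages. It characterizes efficient assortments, converts solutions between the two linear programs, and then runs an induction over small windows around the planned closing times, with Poisson tail bounds at each step.

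This paper proves the same theorem without using any of those intermediate results. We keep the model and the assumption of nonnegative spikes. Our contributions are as follows:

- We show that any feasible SBLP sales plan, used as partitioned booking limits, is sold except for an expected $O(\sqrt{\theta})$ seats. The argument is one inequality for the most delayed product, followed by a count of the customers who buy nothing. It needs no induction, time windows, tail bounds, or knowledge of the order in which products close.
- We compare the two linear programs in one direction only, by duality. Their equality then follows, so no conversion algorithm is needed.
- We obtain an explicit bound on the revenue loss for every $\theta$. It does not depend on the sizes of the spikes or on which optimal SBLP solution is used.

### Notation

Boldface letters denote vectors, $x^+ := \max\{x,0\}$, and $\subset$ allows equality. Numbered results of Cao et al. (2022) refer to the manuscript version of that paper and its online appendix.

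## 2. Literature Review

Cooper (2002) proved the asymptotic optimality of booking limits under independent demand, where closing one product does not affect the others. Talluri and van Ryzin (2004) studied single-flight RM under customer choice. Gallego et al. (2004) introduced the CDLP for networks, and Liu and van Ryzin (2008) showed that offering its assortments for prescribed lengths of time is asymptotically optimal. Gallego et al. (2015) introduced the SBLP for attraction models. More recently, Li et al. (2026) obtained constant regret under the ordinary MNL model with policies that adapt to the remaining inventory.

The spiked-MNL model is due to Dai et al. (2014). The SBLP, the policy, and the limit theorem considered here are those of Cao et al. (2022), which is the closest work and contains the only earlier proof that we know. The exchange argument in our Lemma 1 is adapted from their Lemma EC.4. We apply it to a linear objective on one itinerary, where it takes a few lines.

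Selling against partitioned limits is a form of stockout-based substitution. In that literature, Zhang et al. (2025) round fluid solutions to obtain stocking decisions with optimality gaps of square-root type, so the order of our bound is familiar. Sun et al. (2024) compare the stochastic and fluid sales processes under the MNL model. Feldman et al. (2026) treat general models in which removing one product never lowers the purchase probability of another. The spiked-MNL model can violate this condition (Cao et al. 2022, Example EC.1).

The change of clock that we use is known. It is implicit in the scale constraints of the SBLP. It also underlies the representation of MNL stockout substitution by independent Poisson processes, which Wang et al. (2026) use and attribute to earlier work of Zhou and coauthors. With spikes, the products of an itinerary still interact on this clock. Our new step is to control that interaction through the most delayed product.

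## 3. Model Formulation

An airline operates a set $\mathcal F$ of flights, and flight $f$ has $c_f$ seats. The set $\mathcal J$ of $n$ products is partitioned into itineraries $\mathcal J^g$, $g\in\mathcal G$. The itineraries are in turn partitioned into markets $\mathcal G(h)$, $h\in\mathcal H$. Let $\mathcal J(h)$ be the set of products in market $h$.

A sale of product $j$ earns $r_j\in\mathbb R$ and uses $a_f^j\in\{0,1\}$ seats on flight $f$. Products of the same itinerary have the same vector $\mathbf a^j$. They have distinct revenues, so that the cheapest open product is well defined. Write $k\prec j$ if $k$ and $j$ belong to the same itinerary and $r_k<r_j$. Let $\bar J(k):=\{k\}\cup\{j: k\prec j\}$.

Customers of market $h$ arrive during $[0,T]$ according to a Poisson process with rate $\lambda_h>0$, independently across markets. Each customer buys at most one offered product of her own market. Given the assortments offered, choices are independent of each other and of the arrival times. A policy selects the assortment at each time on the basis of the past, and may not sell more seats than a flight has.

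In the *$\theta$-scaled problem*, $\theta=1,2,\ldots$, the arrival rates are $\theta\lambda_h$ and the capacities are $\theta c_f$. Let $z^\theta_{\mathrm{OPT}}$ be its optimal expected revenue.

## 4. The Spiked-MNL Choice Model

Product $j$ has a regular attractiveness $v_j$ and a special attractiveness $w_j$. The no-purchase alternative $0$ has attractiveness $v_0>0$. For an assortment $A\subset\mathcal J$, let

$$
\tilde v(j,A):=\begin{cases} w_j & \text{if } j\in A \text{ and no } k\prec j \text{ is in } A,\\ v_j & \text{if } j\in A \text{ and some } k\prec j \text{ is in } A,\\ 0 & \text{if } j\notin A.\end{cases}
$$

A customer of market $h$ chooses product $j\in\mathcal J(h)$, or buys nothing, with respective probabilities

$$
P^h_{j:A}=\frac{\tilde v(j,A)}{W_h(A)},\qquad P^h_{0:A}=\frac{v_0}{W_h(A)},\qquad\text{where } W_h(A):=v_0+\sum_{j\in\mathcal J(h)}\tilde v(j,A).
$$

The following is the standing assumption of Cao et al. (2022).

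**Assumption 1.** *For every product $j$, $w_j\ge v_j>0$.*

Let $v_{\min}:=\min_{j\in\mathcal J}v_j$ and $r_{\max}:=\max_{j\in\mathcal J}|r_j|$.

## 5. Deterministic Approximation

### 5.1. Choice-based Deterministic Linear Program

If each assortment $A$ is offered for a fraction $\alpha(A)$ of the horizon, then the mean sales of $j\in\mathcal J(h)$ are $q_j(\alpha):=\lambda_hT\sum_{A\subset\mathcal J}\alpha(A)P^h_{j:A}$. The CDLP is

$$
z^{\mathrm{CDLP}}:=\max_{\alpha\ge0}\Big\{\sum_{j\in\mathcal J} r_jq_j(\alpha)\;:\;\sum_{A\subset\mathcal J}\alpha(A)\le1,\quad \sum_{j\in\mathcal J} a_f^jq_j(\alpha)\le c_f\ \ \forall f\in\mathcal F\Big\}.
$$

### 5.2. Sales-Based Linear Program

For $\mathbf y\in\mathbb R^n_+$, define the planned sales

$$
b_j(\mathbf y):=w_jy_j+v_j\sum_{k\prec j}y_k=\sum_{k\in\mathcal J}\tilde v\big(j,\bar J(k)\big)\,y_k. \tag{1}
$$

The SBLP is

$$
z^{\mathrm{SBLP}}:=\max_{\mathbf y,\mathbf u\ge0}\ \sum_{j\in\mathcal J}r_jb_j(\mathbf y) \tag{2a}
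$$

subject to

$$
v_0u_h+\sum_{j\in\mathcal J(h)}b_j(\mathbf y)=\lambda_hT\qquad\forall h\in\mathcal H, \tag{2b}
$$

$$
\sum_{j\in\mathcal J}a_f^jb_j(\mathbf y)\le c_f\qquad\forall f\in\mathcal F, \tag{2c}
$$

$$
\sum_{j\in\mathcal J^g}y_j\le u_h\qquad\forall h\in\mathcal H,\ g\in\mathcal G(h). \tag{2d}
$$

Substituting $x_j=w_jy_j$ and $x_0^h=v_0u_h$ and collecting terms gives problem (3) of Cao et al. (2022), and turns (1) into their booking limit formula (4). The SBLP is feasible (take $\mathbf y=\mathbf 0$) and bounded by (2b), so it has an optimal solution.

**Proposition 1.** *Under Assumption 1, $z^\theta_{\mathrm{OPT}}\le\theta z^{\mathrm{CDLP}}\le\theta z^{\mathrm{SBLP}}$ for every $\theta$.*

The first inequality is standard (Gallego et al. 2004, Liu and van Ryzin 2008). Both are proved in Appendix A.1.

## 6. Static Booking Limit Controls

### 6.1. Booking Limits from the SBLP Solution

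Let $(\mathbf y,\mathbf u)$ be feasible for the SBLP, and write $b_j:=b_j(\mathbf y)$. In the $\theta$-scaled problem, the *partitioned booking limit policy* offers product $j$ exactly when fewer than $\lfloor\theta b_j\rfloor$ units of it have been sold. Rounding down matters only when a limit is fractional. By (2c), the policy never exceeds the capacity of a flight.

Let $N_j^\theta$ be the total sales of product $j$ under this policy, and let $Z^\theta:=\sum_jr_jN_j^\theta$ be its revenue.

### 6.2. Asymptotic Optimality of the Partitioned Policy

**Theorem 1.** *Suppose that Assumption 1 holds and that the partitioned booking limits come from any optimal solution of the SBLP. Then, for every $\theta$,*

$$
0\;\le\;\theta z^{\mathrm{CDLP}}-\mathsf E[Z^\theta]\;\le\; r_{\max}\Big[n+\Big(2+\frac{v_0}{v_{\min}}\Big)\sum_{h\in\mathcal H}\sqrt{\theta\lambda_hT}\Big].
$$

*In particular, $\lim_{\theta\to\infty}\mathsf E[Z^\theta]/\theta=z^{\mathrm{CDLP}}$.*

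The last statement is Theorem 3 of Cao et al. (2022). If $z^{\mathrm{CDLP}}>0$, it implies with Proposition 1 that $\mathsf E[Z^\theta]/z^\theta_{\mathrm{OPT}}\to1$. Theorem 1 follows directly from Proposition 1 and the next result, which does not require the SBLP solution to be optimal.

**Proposition 2.** *Under Assumption 1, for every feasible SBLP solution, every market $h$, and every $\theta$, the partitioned booking limit policy satisfies*

$$
\mathsf E\sum_{j\in\mathcal J(h)}\big(\theta b_j-N_j^\theta\big)\;\le\;|\mathcal J(h)|+\Big(2+\frac{v_0}{v_{\min}}\Big)\sqrt{\theta\lambda_hT}.
$$

The proof is in Appendix A.2, and its idea is as follows. We measure time on a clock on which each alternative is chosen at a mean rate equal to its attractiveness. On this clock, the SBLP solution assigns a closing time to every product.

Consider the product that is furthest behind this schedule. The cheaper products of its itinerary are delayed by no more than it is, so it enjoys its spike for at least as long as planned. It is also open for longer than planned. Since its sales cannot exceed its limit, its delay must be accounted for by sampling noise.

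Hence no product is much delayed. If any product is still open at the end, the clock has therefore not run much past its planned length, and not many more customers than planned have left without buying. All other customers have bought seats.

**Remark 1.** The order $\sqrt\theta$ in Theorem 1 cannot be improved. Take one product on one flight, with $r_1=v_0=v_1=w_1=c_1=1$ and $\lambda_1T=2$. Then $z^{\mathrm{CDLP}}=b_1=1$ and $Z^\theta=\min\{X,\theta\}$, where $X$ is Poisson with mean $\theta$. The gap is $\mathsf E(\theta-X)^+\sim\sqrt{\theta/(2\pi)}$.

## 7. Conclusion

Under the spiked-MNL model with nonnegative spikes, the asymptotic optimality of partitioned booking limits can be proved without following the sequence of assortments. Duality bounds the optimal revenue by the SBLP value, and an inequality for the most delayed product shows that the SBLP plan is almost entirely sold. Like the theorem of Cao et al. (2022), our result concerns partitioned limits. It does not cover standard or theft nesting.

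## Appendix A: Proofs

### A.1. Proof of Proposition 1

**Lemma 1.** *Suppose that Assumption 1 holds. Fix an itinerary $g$ and real numbers $\rho_j$, $j\in\mathcal J^g$, with $\rho_k<\rho_j$ whenever $k\prec j$. Then every maximizer of $\sum_{j\in\mathcal J^g}\rho_j\tilde v(j,A)$ over $A\subset\mathcal J^g$ is either empty or equal to $\bar J(k)$ for some $k\in\mathcal J^g$.*

*Proof.* Deleting from $A$ all products with $\rho_j<0$ removes negative terms. Because $w_j\ge v_j$, it lowers none of the other terms. So a maximizer contains no such product. If a maximizer has cheapest product $k$, then every $j\succ k$ has $\rho_j>\rho_k\ge0$. Adding such a $j$, if it were missing, would add $\rho_jv_j>0$ and change no other term. Hence the maximizer is $\bar J(k)$. ∎

*Proof of Proposition 1.* Consider any policy for the $\theta$-scaled problem. Let $A(t)$ be its assortment at time $t$, and let $\alpha(A)$ be the expected fraction of $[0,T]$ during which $A(t)=A$. Product $j\in\mathcal J(h)$ sells with intensity $\theta\lambda_hP^h_{j:A(t)}$, so its expected sales are $\theta q_j(\alpha)$. The capacity constraints hold on every sample path and hence in expectation. Thus $\alpha$ is feasible for the CDLP, and the policy earns at most $\theta z^{\mathrm{CDLP}}$ in expectation.

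For the second inequality, take optimal dual variables $\beta_h\in\mathbb R$, $\pi_f\ge0$, and $\gamma_g\ge0$ for (2b), (2c), and (2d). Strong duality gives

$$
z^{\mathrm{SBLP}}=\boldsymbol\pi^\top\mathbf c+\sum_{h}\lambda_hT\beta_h.
$$

Put $\rho_j:=r_j-\boldsymbol\pi^\top\mathbf a^j-\beta_h$ for $j\in\mathcal J(h)$. By (1), the dual constraints for $y_k$, $k\in\mathcal J^g$, and for $u_h$ are

$$
\sum_{j\in\mathcal J^g}\rho_j\tilde v\big(j,\bar J(k)\big)\le\gamma_g
\qquad\text{and}\qquad
\sum_{g\in\mathcal G(h)}\gamma_g\le v_0\beta_h .
$$

In particular, $\beta_h\ge0$. Within an itinerary, $\rho_j$ differs from $r_j$ by a constant. So Lemma 1 and $\gamma_g\ge0$ show that the first inequality remains true when $\bar J(k)$ is replaced by any assortment $A$. Summing over $g\in\mathcal G(h)$ gives $\sum_{j\in\mathcal J(h)}\rho_j\tilde v(j,A)\le v_0\beta_h$. After moving the terms in $\beta_h$ to the right and dividing by $W_h(A)$, this reads

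$$
\sum_{j\in\mathcal J(h)}\big(r_j-\boldsymbol\pi^\top\mathbf a^j\big)P^h_{j:A}\le\beta_h .
$$

Let $\alpha$ be feasible for the CDLP. Multiply the last inequality by $\lambda_hT\alpha(A)$ and sum over $h$ and $A$ to obtain

$$
\sum_jr_jq_j(\alpha)\;\le\;\sum_j\boldsymbol\pi^\top\mathbf a^j\,q_j(\alpha)+\sum_h\lambda_hT\beta_h\sum_A\alpha(A)\;\le\;\boldsymbol\pi^\top\mathbf c+\sum_h\lambda_hT\beta_h\;=\;z^{\mathrm{SBLP}}. \qquad∎
$$

### A.2. Proof of Proposition 2

The $\theta$-scaled problem is itself an instance of the model, with feasible SBLP solution $\theta(\mathbf y,\mathbf u)$. We may therefore take $\theta=1$. Fix a market $h$, and drop the indices $h$ and $\theta$ where no confusion can arise. All products below belong to this market.

Let $K$ be the number of customers in the market, and let $N_0$ be the number who buy nothing. Let $S_\ell$ be the set of products open to the $\ell$th customer. Then $S_1\supset S_2\supset\cdots$, and $S_\ell$ is determined by the choices of the preceding $\ell-1$ customers.

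**Step 1: Sampling noise.** For $j\in\mathcal J(h)\cup\{0\}$, let

$$
M_j:=N_j-\sum_{\ell=1}^KP_{j:S_\ell},\qquad\text{and let}\qquad M:=\max_{j\in\mathcal J(h)\cup\{0\}}|M_j|.
$$

Given $K$, each $M_j$ is a sum of $K$ martingale differences, and the $\ell$th has conditional variance at most $P_{j:S_\ell}$. The choice probabilities of each customer sum to one, so

$$
\mathsf E[M^2]\le\sum_{j\in\mathcal J(h)\cup\{0\}}\mathsf E[M_j^2]\le\mathsf E[K]=\lambda T. \tag{3}
$$

The next three steps hold on every sample path.

**Step 2: The clock.** Give customer $\ell$ an interval of length $1/W(S_\ell)$, and lay these intervals end to end to form $[0,U)$. Since products never reopen, product $j$ is open on an initial segment $[0,\sigma_j)$. Let $\sigma_j^-:=\max_{k\prec j}\sigma_k$, with $\max\varnothing:=0$. Then $j$ is the cheapest open product of its itinerary for a length $(\sigma_j-\sigma_j^-)^+$. Each choice probability is an attractiveness multiplied by the length of the customer's interval. Summing over customers gives

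$$
N_j-M_j=v_j\sigma_j+(w_j-v_j)(\sigma_j-\sigma_j^-)^+,\qquad N_0-M_0=v_0U. \tag{4}
$$

Define the planned closing time $s_j:=y_j+\sum_{k\prec j}y_k$. By (1) and (2d),

$$
b_j=v_js_j+(w_j-v_j)y_j,\qquad s_j\le u. \tag{5}
$$

**Step 3: The most delayed product.** Let $\delta:=\max_{j}(\sigma_j-s_j)$. We claim that

$$
\delta\le M/v_{\min}. \tag{6}
$$

We may assume that $\delta>0$. Let $j$ attain the maximum. Every $k\prec j$ satisfies

$$
\sigma_k\le s_k+\delta\le s_j-y_j+\delta=\sigma_j-y_j ,
$$

and $\sigma_j-y_j>0$ because $s_j\ge y_j$. Hence $\sigma_j-\sigma_j^-\ge y_j$. By (4), (5), and $w_j\ge v_j$,

$$
N_j-M_j\;\ge\; v_j(s_j+\delta)+(w_j-v_j)y_j\;=\;b_j+v_j\delta .
$$

The booking limit ensures that $N_j\le b_j$. Thus $v_j\delta\le-M_j\le M$, which proves (6).

**Step 4: Unsold seats.** Let $L:=\sum_{j\in\mathcal J(h)}(b_j-N_j)$. If every product has reached its limit $\lfloor b_j\rfloor$, then $L\le|\mathcal J(h)|$.

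Otherwise, some product $j$ was open to all $K$ customers. Then $U=\sigma_j\le s_j+\delta\le u+M/v_{\min}$ by (5) and (6). Planned sales total $\lambda T-v_0u$ by (2b), and actual sales total $K-N_0$. Hence, by (4),

$$
L=(\lambda T-K)+v_0(U-u)+M_0\;\le\;|\lambda T-K|+\Big(1+\frac{v_0}{v_{\min}}\Big)M .
$$

In both cases,

$$
L\le|\mathcal J(h)|+|\lambda T-K|+\Big(1+\frac{v_0}{v_{\min}}\Big)M .
$$

Finally, $\mathsf E|\lambda T-K|\le\sqrt{\lambda T}$ because $K$ has mean and variance $\lambda T$, and $\mathsf E[M]\le\sqrt{\lambda T}$ by (3). Taking expectations proves the proposition. ∎

### A.3. Proof of Theorem 1

For an optimal SBLP solution, $z^{\mathrm{SBLP}}=\sum_jr_jb_j$. The policy is feasible and $N_j^\theta\le\theta b_j$ for every $j$. Proposition 1 therefore gives

$$
0\;\le\;\theta z^{\mathrm{CDLP}}-\mathsf E[Z^\theta]\;\le\;\theta z^{\mathrm{SBLP}}-\mathsf E[Z^\theta]\;\le\; r_{\max}\sum_{j\in\mathcal J}\mathsf E\big[\theta b_j-N_j^\theta\big].
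$$

Summing Proposition 2 over the markets yields the stated bound. Dividing by $\theta$ and letting $\theta\to\infty$ shows that $\mathsf E[Z^\theta]/\theta\to z^{\mathrm{CDLP}}$, and also that $z^{\mathrm{SBLP}}=z^{\mathrm{CDLP}}$. ∎
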